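# The Price of Partial Random Node Initialization in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing neural networks (MPNNs) become universal when every node receives a random initial feature. We ask how much is lost when only a fraction $p$ of the nodes do, and answer this up to a constant factor. For functions on $n$-node graphs that change by at most one under an edge edit, the optimal worst-case error has order

$$\min\Big\{n^2,\ \frac{n(1-p)^4\log(2/p)}{p}\Big\},$$

until this quantity drops to a constant and exact universality sets in. In particular, randomizing any fixed fraction of the nodes lets a two-layer MPNN recover *every* graph, however dense, up to $O(n)$ edges. Exact universality, by contrast, requires randomizing all but $O(n^{3/4})$ nodes. The lower bound holds for every depth and width and, for small $p$, even when the randomized nodes are selected adaptively.

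## 1 Introduction

Message passing neural networks (MPNNs) cannot separate graphs that the Weisfeiler-Leman heuristic (1-WL) fails to separate [Morris et al., 2019; Xu et al., 2019]. *Random node initialization* (RNI) removes this limit. Abboud et al. [2021] proved that MPNNs with RNI approximate every invariant function on graphs of a fixed order, because the random features give each node an identifier.

They also found that randomness slows learning, and that less of it often works better. Their experiments randomize some *coordinates* of every node, which still gives every node an identifier. A remark in their appendix goes further. It suggests that, for most graphs, little is lost by randomizing a small fraction of the *nodes*, since a few rounds of message passing spread the randomness.

Most graphs, however, are identified by 1-WL with no randomness at all [Babai et al., 1980]. RNI is needed for the remaining ones, and on these the randomness need not reach every node. We therefore ask: *if only a fraction $p$ of the nodes is randomized, how much is lost on the worst graph?* Our contributions are as follows:

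- We determine the loss up to an absolute constant. It interpolates between order $n^2$ for deterministic MPNNs and zero for full RNI.
- We show that two layers attain the optimal loss for $p\le 1/2$, and seven layers attain it for all $p$.
- We locate the threshold for exact universality at $1-p\approx n^{-1/4}$.
- We prove that, for small budgets, selecting nodes adaptively by their colors gains at most a constant factor.
- We deduce that $k$-WL determines every graph up to $O((n^2/k)\log(2n/k))$ edges. The bound of Dahan et al. [2026] has $\log n$ in place of $\log(2n/k)$.

All proofs are given in the appendix.

## 2 Graph Neural Networks

Let $\mathcal G_n$ be the class of simple graphs with $n$ nodes. The *edit distance* $d(G,H)$ is the least number of edge insertions and deletions that make $G$ isomorphic to $H$. A function $f:\mathcal G_n\to\mathbb R$ is *Lipschitz* if $|f(G)-f(H)|\le d(G,H)$ for all $G,H$. Such functions are invariant. Examples are the size of a maximum cut and the distance to any graph property. Logarithms are binary.

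### 2.1 Message Passing Neural Networks

An MPNN first encodes the feature $\xi_v$ of each node as a vector. Each layer updates this vector from its current value, the multiset of the neighbors' vectors, and a global readout. A final readout gives the output.

Our lower bounds allow arbitrary measurable functions in all these places. Our upper bounds use only sum aggregation, ReLU multilayer perceptrons (MLPs), and the final readout.

### 2.2 Colors and Views

The 1-WL colors are $\chi^0(v)=\xi_v$ and

$$\chi^{t+1}(v)=\big(\chi^t(v),\{\!\{\chi^t(u):u\in N(v)\}\!\}\big).$$

The *view* of depth $t$ is the multiset $h^t=\{\!\{\chi^t(v):v\in V(G)\}\!\}$. It is exactly the information available to a $t$-layer MPNN (Lemma 5).

## 3 MPNNs with Partial Random Node Initialization

Under *$p$-RNI*, each node is independently *marked* with probability $p$. Marked nodes receive independent uniform features in $(0,1]$, and all others receive $0$. As with full RNI, the output distribution is invariant. The *error* of a network $\mathcal N$ on $f$ is $\max_{G\in\mathcal G_n}\mathbb E|\mathcal N(G)-f(G)|$.

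### 3.1 Approximation and Universality

Throughout, $q=1-p$ and

$$\Phi(n,p)=\min\Big\{n^2,\ \frac{nq^4\log(2/p)}{p}\Big\}.$$

**Theorem 1 (The price of partial RNI).** *There is a constant $C$ such that the following hold for all $n\ge1$ and $0<p\le1$.*

1. *For every Lipschitz $f$ and every $\eta>0$, some seven-layer MPNN with $p$-RNI has error at most $C\Phi(n,p)+\eta$ on $f$. If $p\le1/2$, two layers suffice.*
2. *If $nq^4\ge C$, there is a Lipschitz $f$ on which every MPNN with $p$-RNI has error at least $\Phi(n,p)/C$.*

For the first part, we compute from the view a graph $\hat G$ with $\mathbb E\,d(G,\hat G)\le C\Phi(n,p)$. This also yields a result for arbitrary invariant functions. Following Abboud et al., $\mathcal N$ *$(\epsilon,\delta)$-approximates* $f$ if $\Pr(|\mathcal N(G)-f(G)|\le\epsilon)\ge1-\delta$ for all $G\in\mathcal G_n$.

**Corollary 2 (Universality threshold).** *There is a constant $C$ such that, for $\epsilon>0$ and $\delta>Cnq^4$, every invariant $f$ is $(\epsilon,\delta)$-approximated by a seven-layer MPNN with $p$-RNI. If $nq^4\ge C$, some invariant Boolean function is not $(1/3,1/3)$-approximated by any MPNN with $p$-RNI.*

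One might hope to do better by placing marks where they are needed. An *adaptive scheme* starts with all features zero. In each step it inspects the current views of all depths, and either stops or names a nonempty union of color classes. A uniformly random node of that union is then marked, unless it is marked already. The scheme may use memory and private randomness. It has *budget* $k$ if its expected number of steps is at most $k$ on every graph.

**Theorem 3 (Adaptive selection).** *There is $c>0$ such that, for $n\ge1/c$ and $0<k\le cn$, some Lipschitz $f$ forces error at least*

$$c\min\{n^2,\ (n^2/k)\log(2n/k)\}$$

*on every MPNN initialized by an adaptive scheme of budget $k$.*

The upper bound also has a deterministic consequence. We use the convention in which $k$-WL corresponds to the counting logic $\mathsf C^{k+1}$ [Cai et al., 1992].

**Corollary 4.** *Let $1\le k\le n$. If $(k+1)$-WL does not distinguish $G,H\in\mathcal G_n$, then $d(G,H)=O((n^2/k)\log(2n/k))$.*

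### 3.2 Result Overview

A node $v$ can predict its adjacency to each color class by majority. The nodes on which it errs are its *exceptions*. If $v$ becomes marked, the color class of each exception $u$ at least halves, and also shrinks to at most the number of exceptions of $v$. When marks arrive one at a time, $u$ can therefore be hit only about $\log K$ times by nodes with at most $K$ exceptions.

Applying this at all time scales shows that, after one round, a typical node has only $\mathrm{poly}(1/p)$ exceptions, independently of $n$. A few nodes may have far more. The second round tells each node its number of exceptions, and for each pair we trust the endpoint with fewer. This gives error $O((n/p)\log(2/p))$.

For $p$ near one, we use part of the marks to reduce the unknown edges to a sparse graph. The remaining marks break this graph into pieces. Pieces with at most three nodes can be decoded, which explains the factor $q^4$.

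As in the universality theorem of Abboud et al., the networks can be very large, since $f$ may have arbitrary computational complexity.

## 4 Hard Instances for Partial RNI

Like the EXP dataset of Abboud et al., our hard instances are built from a *core pair* $H_0,H_1$. We use one pair for each end of the range of $p$.

**The cycle pair.** $H_0$ consists of $a+4$ triangles and $a$ four-cycles, and $H_1$ of $a$ triangles and $a+3$ four-cycles. Unmarked cycles all look alike to 1-WL. Once $aq^4$ is large, random fluctuations in their number hide the difference between the cores.

**The bilinear pair.** Let $j\ge1$ and $U=\mathbb F_2^{8j+2}$. Let $g_0$ swap $4j$ disjoint pairs of coordinates, and let $g_1$ swap $4j+1$ such pairs. The graph $H_i$ has four parts $L_1,L_2,R_1,R_2$, each a copy of $U$. A left node $x$ and a right node $y$ are adjacent if $x\cdot y=1$, except that between $L_2$ and $R_2$ the condition is $x\cdot g_iy=1$. There are no other edges. These cores differ in a constant fraction of all node pairs, yet logarithmically many marks are unlikely to separate them.

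Taking many copies of one core would not work, because a few well-marked copies would reveal the type of all others. We instead choose the types according to a codeword, and fix the positions of the copies with a rigid random frame.

## 5 Related Work

Random features were studied by Sato et al. [2021], and universality was proved by Abboud et al. [2021]. Gonon et al. [2026] give approximation rates for features that identify all nodes. Nerem et al. [2026] study finite palettes, repeated trials, and approximation across graph sizes. Franks et al. [2021] and Pellizzoni et al. [2024] study schemes that individualize selected nodes, and very little symmetry breaking suffices on random regular graphs of growing degree [Isaev et al., 2026]. To our knowledge, the worst-case loss as a function of the randomized fraction has not been determined before.

The closest quantitative work is that of Dahan et al. [2026]. They show that $k$-WL determines graphs up to $O((n^2/k)\log n)$ edits, and can fail at distance $\Omega(n^2/k)$. Corollary 4 closes this gap when $k$ is linear in $n$. A recent preprint [Edit, 2026] gives lower bounds on edit distance within WL classes, using codes and random block complements. Lower bounds for $k$-WL also apply to about $k$ marks, so this line of work overlaps with our lower bound in the regime of error $\Theta(n^2)$. We prove no lower bound for $k$-WL itself.

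Several of our tools have classical origins. Halving color classes by individualization is the idea of Zemlyachenko's valence reduction [Babai, 1981]. That method bounds a node's exceptions within each class, whereas we bound their total over all classes. Complementing edges between color classes is used by Kiefer et al. [2015] and Arvind et al. [2017]. Our lower bounds use self-correction of linear functions [Blum et al., 1993], robust asymmetry of random graphs [O'Donnell et al., 2014], and codes of large dual distance, as in property testing [Ben-Sasson et al., 2005]. We prove the versions that we need.

## 6 Summary and Outlook

Randomizing a small constant fraction of the nodes loses only a constant number of edges per node, on every graph and after two layers. Removing the last errors requires randomizing nearly all nodes. Our constants are not optimized. It remains open whether two layers attain the factor $q^4$, and how fast the error decays once $nq^4$ is below a constant.

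## A Appendix

All implicit constants are absolute.

### A.1 Views and Networks

**Lemma 5.** *The output of a $t$-layer MPNN is a function of $h^t$. Conversely, for every bounded measurable $g$ and $\eta>0$, some $t$-layer MPNN with $p$-RNI satisfies $\mathbb E|\mathcal N(G)-g(h^t)|\le\eta$ for all $G\in\mathcal G_n$.*

*Proof.* By induction, the state of $v$ after $t$ layers is a function of $\chi^t(v)$ and $h^t$. This gives the first claim.

For the second, a view consists of the sorted nonzero features and one of finitely many patterns, obtained by replacing these features by their ranks. For each pattern, approximate $g$ in $L^1$ by a step function on a fine grid of bins. With probability arbitrarily close to one, the marked nodes fall in distinct bins, and a ReLU encoder maps every feature to the exact one-hot code of its bin, or of $0$.

There are finitely many binned colors. If the states are one-hot codes of $\chi^i$, then a node's state and the sum over its neighbors determine $\chi^{i+1}$, whose one-hot code an MLP can interpolate. The final sum gives the binned view. A last MLP outputs the step function, clipped to a bounded interval so that the exceptional event contributes arbitrarily little. ∎

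### A.2 Proof of Theorem 1, Part 1

Give the nodes independent exponential clocks $\tau_v$ of rate one. Put $\lambda=-\ln q\ge p$. Setting $\xi_v=(1-e^{-\tau_v})/p$ if $\tau_v\le\lambda$, and $\xi_v=0$ otherwise, produces $p$-RNI.

For $s\le\lambda$, let $S_s=\{v:\tau_v\le s\}$. Let $\pi^t(s)$ be the partition into depth-$t$ color classes, or *cells*, when the features outside $S_s$ are set to zero. These colors can be computed from $\chi^t$. Almost surely the nonzero features are distinct, so $\pi^t(s)$ depends only on $S_s$, and it gets finer as $t$ or $s$ grows. If $t\ge1$ and $v\in S_s$, then $\{v\}$ is a cell and $N(v)$ is a union of cells.

Let $\operatorname{maj}(v,X)$ be $1$ if $v$ is adjacent to more than half of $X\setminus\{v\}$, and $0$ otherwise. A node $u\ne v$ in a cell $X$ is an *exception* of $v$ if its adjacency to $v$ differs from $\operatorname{maj}(v,X)$. Let $M^t_v(s)$ be the number of exceptions of $v$ in $\pi^t(s)$. This is the least number of mistakes made by a prediction of $v$'s adjacencies that is constant on cells. Hence **$M_v^t(s)$ is nonincreasing in $t$ and $s$**. It is also determined by $\chi^{t+1}(v)$ and the cell sizes, and is constant on the cells of $\pi^{t+1}(s)$.

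Let $\ell(w)$ be the least integer $a\ge0$ with $w<2^a$.

**Lemma 6 (Halving).** *Let $t\ge1$ and $s<s'\le\lambda$. Fix a node $u$ and an integer $a\ge0$, which may depend on $S_s$. Let $Z_u(r)$ count the nodes $v$ with $\ell(M^t_v(s))\le a$ that have $u$ as an exception in $\pi^t(r)$. Then*

$$\mathbb E\Big[\int_s^{s'}Z_u(r)\,dr\ \Big|\ S_s\Big]\le a .$$

*Proof.* Condition on $S_s$. A *hit* occurs when the clock of a currently counted node rings in $(s,s']$. Marked nodes have no exceptions, so counted nodes are unmarked and ring at rate one. The expected number of hits is therefore the left-hand side.

After a hit by $v$, the cell of $u$ lies among the previous exceptions of $v$ in the previous cell of $u$. Its size is thus at most half its previous size, and at most $M_v^t(s)<2^a$. After $i\ge1$ hits its size is below $2^{a-i+1}$, so $i\le a$. ∎

**Lemma 7 (One round).** *For $0<s\le\lambda$, an integer $a\ge0$, and a uniformly random node $v$,*

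$$\Pr\big(\ell(M_v^1(s))>a\big)\le\frac{4(a+4)}{s\,2^a}.$$

*Proof.* Put $s_i=2^{-i}s$ and $a_i=a+2i$. Call $v$ *$i$-heavy* if $\ell(M^1_v(s_i))>a_i$, that is, if $M^1_v(s_i)\ge2^{a_i}$. Apply Lemma 6 on $[s_{i+1},s_i]$ with threshold $a_{i+1}$, and sum over $u$. By monotonicity,

$$s_{i+1}\ \mathbb E\sum_{v\text{ not }(i+1)\text{-heavy}}M_v^1(s_i)\le n\,a_{i+1}.$$

So a random node is $i$-heavy but not $(i+1)$-heavy with probability at most

$$\frac{a_{i+1}}{s_{i+1}2^{a_i}}=\frac{2^{1-i}(a+2i+2)}{s\,2^a}.$$

No node is $i$-heavy for large $i$. Summing over $i\ge0$ proves the claim. ∎

Summing these tail bounds gives, for $s\le\min\{1,\lambda\}$ and for $\lambda\ge1$ respectively,

$$\mathbb E\sum_v\ell(M_v^1(s))=O(n\log(2/s)),\qquad \mathbb E\sum_vM^1_v(1)^{3/4}=O(n).\tag{1}$$

**Lemma 8 (Two layers).** *From $h^2$ one can compute $\hat G$ with $\mathbb E\,d(G,\hat G)=O((n/p)\log(2/p))$.*

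*Proof.* Let $\ell_v=\ell(M_v^1(p/2))$. For $r\in[p/2,p]$, write $X_u$ for the cell of $u$ in $\pi^1(r)$, and define a graph $\hat G_r$ as follows. If $\ell_v<\ell_u$, join $u$ and $v$ exactly when $\operatorname{maj}(v,X_u)=1$. If $\ell_u=\ell_v$, join them exactly when $\operatorname{maj}(v,X_u)=\operatorname{maj}(u,X_v)=1$. This rule depends only on $\chi^2(u)$, $\chi^2(v)$ and $h^2$, so $h^2$ determines $\hat G_r$ up to isomorphism.

Every wrongly predicted pair can be ordered so that $\ell_v\le\ell_u$ and $u$ is an exception of $v$. Hence $d(G,\hat G_r)\le\sum_uZ_u(r)$, where $Z_u$ uses the threshold $a=\ell_u$. By Lemma 6 and (1),

$$\mathbb E\,\frac2p\int_{p/2}^pd(G,\hat G_r)\,dr\le\frac2p\,\mathbb E\sum_u\ell_u=O\Big(\frac np\log\frac2p\Big).$$

Let $\hat G\in\mathcal G_n$ minimize the average distance to the graphs $\hat G_r$. By the triangle inequality, $d(G,\hat G)$ is at most twice the average of $d(G,\hat G_r)$. ∎

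Lemma 8 gives the bound $O(\Phi)$ whenever $q\ge e^{-4}$. For the next three lemmas, assume $\lambda\ge4$.

**Lemma 9.** $\mathbb E\sum_uM_u^4(4)^3=O(n)$.

*Proof.* We show that $\mathbb E\sum_uM^t_u(t)^{3t/4}=O(n)$ for $t=1,\dots,4$. The case $t=1$ is in (1). For the step from $t$ to $t+1$, put $w_u=M_u^t(t)$ and $\alpha=3(t+1)/4$. Let $Z_u$ be as in Lemma 6 on $[t,t+1]$, with threshold $\ell(w_u)$.

For $r\in[t,t+1]$, let $X_u$ denote the cell of $u$ in $\pi^t(r)$. Predict the adjacency of a fixed $u$ to $v$ by $\operatorname{maj}(v,X_u)$ if $\ell(w_v)\le\ell(w_u)$, and by $\operatorname{maj}(u,X_v)$ otherwise. As a function of $v$, this is constant on the cells of $\pi^{t+1}(r)$. It therefore makes at least $M_u^{t+1}(r)$ mistakes.

A mistake of the first kind is counted in $Z_u(r)$. One of the second kind is counted in $Z_v(r)$, and has $w_u<w_v$. Thus

$$\sum_uM^{t+1}_u(t+1)^\alpha\le\sum_uw_u^{\alpha-1}M_u^{t+1}(r)\le2\sum_uw_u^{\alpha-1}Z_u(r).$$

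Integrate over $r$ and apply Lemma 6. The expectation of the left side is at most $2\,\mathbb E\sum_uw_u^{\alpha-1}\ell(w_u)$. Since $\ell(w)=O(w^{1/4})$, this is $O(\mathbb E\sum_uw_u^{3t/4})$. ∎

Define a graph $B$ on $V(G)$ as follows. For cells $X,Y$ of $\pi^5(4)$, possibly equal, join all pairs of distinct nodes in $X\times Y$ if more than half of them are edges of $G$, and none otherwise. Let $F=G\triangle B$ be the graph of pairs on which $G$ and $B$ differ.

**Lemma 10.** *Every node satisfies $\deg_F(u)\le3M_u^4(4)$.*

*Proof.* Let $X$ be the cell of $u$ in $\pi^5(4)$. All nodes of $X$ make the same majority predictions on $\pi^4(4)$, and have the same number $w=M^4_u(4)$ of exceptions.

In the cells $Y$ of $\pi^5(4)$ where this prediction agrees with $B$, every $F$-neighbor of $u$ is an exception. These contribute at most $w$. For every other $Y$, the prediction is wrong on at least half of the $|X|\,|Y\setminus\{u\}|$ ordered pairs of distinct nodes in $X\times Y$. There are $|X|w$ mistakes in total, so these cells contain at most $2w$ nodes other than $u$. ∎

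**Lemma 11 (Seven layers).** *From $h^7$ one can compute $\hat G$ with $\mathbb E\,d(G,\hat G)=O(nq^4)$.*

*Proof.* Let $T$ be the set of unmarked nodes. Call a component *large* if it has at least four nodes, and *small* otherwise. Let $z$ count the edges in large components of $F[T]$. Each such edge lies in a four-node subtree of $F[T]$. The number of four-node subtrees of $F$ is at most

$$\tfrac16\sum_u\deg_F(u)^3+\sum_{uv\in E(F)}\deg_F(u)\deg_F(v)\le\sum_u\deg_F(u)^3.$$

Given $S_4$, the graph $F$ is fixed, and nodes lie in $T$ independently with probability at most $e^4q$. Lemmas 9 and 10 give $\mathbb Ez=O(nq^4)$.

Color the nodes by $\chi^5$. These colors, together with $h^6$, determine $B$ and all edges of $G$ at marked nodes. It therefore suffices to recover the colored graph $F[T]$ up to $O(z)$ edits, under a color-preserving bijection.

The *signature* of a node of $F[T]$ consists of its color, its degree, and the multiset of color-degree pairs of its neighbors. If $Y$ is a class of $\chi^5$ or $\chi^6$, then the number of $F$-neighbors of $v$ in $Y$ is either $|N(v)\cap Y|$ or $|Y\setminus\{v\}|-|N(v)\cap Y|$, as dictated by $B$. So, given $h^7$, the color $\chi^6(v)$ determines the degree of $v$ in $F[T]$, and $\chi^7(v)$ determines its signature.

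Choose a colored graph $F'$ with the same multiset of signatures and as few edges in large components as possible. This number is at most $z$. The large components of $F[T]$ and $F'$ together then have at most $4z$ nodes.

For each connected colored graph $K$ with at most three nodes, fix the signature $\sigma_K$ of a node adjacent to all others. Among small components, $\sigma_K$ occurs only in copies of $K$. So the numbers of copies of $K$ in $F[T]$ and $F'$ differ by at most the number of occurrences of $\sigma_K$ in large components. Summed over $K$, these differences are at most $4z$.

Match as many isomorphic small components as possible, and match the remaining nodes by color. In the two graphs together, the remaining nodes span at most $2z+3\cdot4z=14z$ edges. ∎

Since $|f(\hat G)-f(G)|\le d(G,\hat G)\le n^2$, Part 1 follows by applying Lemma 5 to $f(\hat G)$, with $\hat G$ from Lemma 8 or Lemma 11. ∎

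### A.3 Details of the Hard Instances

Let $H_0,H_1$ have $m$ nodes and edit distance $D>0$. Put $b=\lfloor n/(2m)\rfloor$, and assume $b\ge b_0$ for a sufficiently large constant $b_0$.

**Lemma 12 (Frame).** *There are graphs $G_\beta\in\mathcal G_n$, for $\beta\in\{0,1\}^b$, with disjoint node sets $B_1,\dots,B_b$, called blocks, such that:*

1. *$G_\beta[B_i]=H_{\beta_i}$, all other edges are independent of $\beta$, and each node outside $B_i$ is adjacent to all or none of $B_i$;*
2. *$d(G_\beta,G_\gamma)\ge Db/120$ whenever $\beta$ and $\gamma$ differ in at least $b/10$ positions.*

*Proof.* Call the other $N=n-bm$ nodes *anchors*, so that $bm\le N\le2bm$ and $n\le2N$. Join each $B_i$ completely to its own set $A_i$ of $m$ anchors, with the $A_i$ disjoint. On the anchors, place the union of a fixed $4m$-regular graph and a random graph $\Gamma$ with edge probability $\rho=9600m/N$. Each $G_\beta$ has at most $4mN$ edges outside $\Gamma$. We can choose $\Gamma$ with two properties.

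(a) *Every set of at least $N/80$ anchors meets at least $15mN$ edges of $\Gamma$.* The expected number is at least $30mN$. By the Chernoff and union bounds, (a) fails with probability at most $2^Ne^{-3mN}$.

(b) *For every permutation $\varphi$ of the $n$ nodes, fewer than $9mN$ edges of $\Gamma$ are mapped to different edges of $\Gamma$.* Otherwise we can greedily pick $3mN$ such edges which, together with their images, form $6mN$ distinct pairs. For fixed $\varphi$, this has probability at most

$$\binom{\binom N2}{3mN}\rho^{6mN}\le(C'm/N)^{3mN}\le(C'/N)^{3N}$$

for a constant $C'$. The last step holds because $(C'x/N)^x$ decreases for $1\le x\le N/(eC')$, and $m\le N/b_0$. A union bound over at most $(2N)^{2N}$ permutations succeeds for large $b_0$.

Now let $\varphi$ be a bijection from $G_\beta$ to $G_\gamma$. Suppose it moves at least $N/80$ anchors. At least $15mN$ edges of $\Gamma$ meet these anchors. At most $N$ of these edges are fixed, fewer than $9mN$ go to other edges of $\Gamma$, and at most $4mN$ go to edges outside $\Gamma$. So there are at least $mN\ge Db$ mismatches.

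Otherwise, at least $b/20$ indices $i$ have $\beta_i\ne\gamma_i$ and at least half of $A_i$ fixed. For such an $i$, let $y$ be the number of nodes of $B_i$ mapped outside $B_i$. Each of them lies in at least $m/2$ mismatches: if it goes to another block, it loses the fixed anchors of $A_i$, and if it goes to an anchor, its degree rises from below $2m$ to at least $4m$. There are also at least $D-ym$ mismatches inside $B_i$.

The mismatch counts of the nodes of $B_i$ thus sum to at least $\max\{ym/2,\,D-ym\}\ge D/3$. Summing over $i$ counts each mismatch at most twice, and gives $Db/120$. ∎

Call an initialization scheme *hidden* on these graphs if some randomized procedure, with query access to the bits of $\beta$, samples the views of $G_\beta$ at all depths with exactly the right distribution, and reads at most $b/40$ bits in expectation for every $\beta$.

**Lemma 13.** *There is a Lipschitz $f$ such that, under every hidden scheme, every MPNN has error at least $Db/320$ on $f$, and none $(1/3,1/3)$-approximates the indicator of $f>0$.*

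*Proof.* A Hamming ball of radius $b/10$ has at most $2^{0.47b}$ points. Let $\mathcal C\subseteq\mathbb F_2^b$ be spanned by $\lceil b/2\rceil$ random vectors. By a union bound, we can choose it so that no nonzero vector of weight at most $b/10$ is orthogonal to $\mathcal C$. A uniform element of any coset of $\mathcal C$ is then uniform on every set of at most $b/10$ coordinates.

The balls of radius $b/10$ around $\mathcal C$ cover at most $2^{0.97b+1}<2^b$ points. So some coset $\mathcal C'$ has distance more than $b/10$ from $\mathcal C$. Put $f(G)=\min_{\beta\in\mathcal C}d(G,G_\beta)$. This function is Lipschitz. It vanishes on $G_\beta$ for $\beta\in\mathcal C$, and is at least $Db/120$ for $\beta\in\mathcal C'$.

Abort the sampler when it tries to read more than $b/10$ bits, which has probability at most $1/4$. The truncated sampler behaves identically for uniform $\beta\in\mathcal C$ and uniform $\beta\in\mathcal C'$. Hence the two output distributions of any MPNN share mass at least $3/4$. The two expected errors sum to at least $\frac34\cdot Db/120$. For the indicator, the two failure probabilities sum to at least $3/4$. ∎

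A partition is *equitable* if the nodes of each cell have the same feature and the same number of neighbors in every cell. Its *parameters* are these features, these numbers, and the cell sizes. By induction on depth, the parameters determine the colors of all cells, and so all views. By Lemma 12(1), equitable partitions of the blocks, together with singleton anchors, form an equitable partition of $G_\beta$. A sampler therefore only needs to produce the anchor features and the parameters of each block.

**Lemma 14.** *The bilinear pair, with $m=2^{8j+4}$ nodes, has $D\ge2^{-11}m^2$.*

*Proof.* Consider adjacency matrices over $\mathbb F_2$. A left row of $H_i$ is a pair of linear functionals on $R_1,R_2$, of the form $(x,x)$ or $(x,g_ix)$. These span a space of dimension $\dim U+\operatorname{rank}(g_i+I)$, and the same holds on the right. So $H_1$ has larger rank than $H_0$.

Each vector in the row space of $H_1$ is linear on all four parts. Distinct such vectors therefore differ in at least $m/8$ positions. Each is also a sum of four rows, one from each part.

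Suppose a relabeling of $H_0$ differs from $H_1$ in fewer than $2^{-10}m^2$ matrix entries. Call a row *good* if it has fewer than $m/128$ differences. Fewer than $m/8$ rows are bad, so more than half of each part is good. Every element of a part is then a sum of two good elements, and every vector in the row space of $H_1$ is a sum of eight good rows.

The corresponding sum of rows of $H_0$ is at distance less than $m/16$ from that vector. This maps the row space of $H_1$ injectively into that of $H_0$, contradicting the ranks. ∎

### A.4 Proof of Theorem 3

We use the bilinear pair, and write $g$ for whichever of $g_0,g_1$ a block uses. In both cases $g$ is symmetric, $g^2=I$, and $(g+I)^2=0$.

**A partition that does not reveal $g$.** Call a list $x_1,\dots,x_i\in U$ *generic* if the vectors $(g+I)x_1,\dots,(g+I)x_i$ are linearly independent. Then $x_1,gx_1,\dots,x_i,gx_i$ are independent, as one sees by applying $g+I$ to a linear relation. They form a basis of a $g$-invariant subspace.

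Take a generic list of left nodes and one of right nodes, of total length at most $j$. Let $W$ and $W'$ be their subspaces. Partition each left part as follows:

- Every $w\in W$ is a singleton, named by its coordinates in the basis of $W$.
- The other nodes form *large cells*, named by their inner products with the basis of $W'$.

Partition the right parts symmetrically. The *state* consists of the inner products between the two bases. We claim that the partition is equitable when the features in large cells are zero, and that the state determines all cell sizes and neighbor counts, regardless of $g$.

The adjacency of a singleton to any node on the other side is determined by the names and the state, since $g$ permutes each basis in a known way. A large right cell is a coset of $W^\perp$ with its elements of $W'$ removed, and the state says which elements these are. If $x\notin W$, then also $gx\notin W$, so $x$ is adjacent to exactly half of the coset. Its adjacency to the removed elements is given by its name. The same argument applies with the sides exchanged, which proves the claim.

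**Adding a mark.** A large cell has at least $2^{6j+2}-2^{2j}\ge2^{6j+1}$ nodes. At most $2^j|\ker(g+I)|\le2^{5j+2}$ of them fail to extend the list on their side generically. So a uniform node of the cell can be drawn as a mixture. With probability exactly $1-2^{1-j}$ it is a uniform generic extension, and otherwise it comes from a residual distribution. In the first case, the new state is determined by the old state and the name of the cell.

**The sampler.** We simulate an adaptive scheme of budget $k$, starting with empty lists in all blocks. Any set that the scheme names is a union of our cells. Choose one of these cells with probability proportional to its size. If it is a singleton, mark it without changing any list. If it is a large cell in a block with fewer than $j$ listed nodes, toss the mixture coin. In the generic case, update the state and mark the new singleton without sampling the actual node.

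In the residual case, or if the block already has $j$ listed nodes, read the block's bit. Sample its earlier listed nodes in order, as uniform generic extensions in their recorded cells. This is exact, because nothing so far has depended on these choices. Then sample the new node, from the residual or the uniform distribution respectively, and split the block into singletons.

The expected number of bits read is at most $k/j+k2^{1-j}\le2k/j$. So the scheme is hidden if $b\ge80k/j$.

**Choice of $j$.** Take the largest $j\ge1$ for which $b=\lfloor n/2^{8j+5}\rfloor\ge\max\{b_0,80k/j\}$. It exists if the constant $c$ in the theorem is small enough. Since $j+1$ fails the condition, $m=\Omega(\min\{n,jn/k\})$.

If the minimum is $jn/k$, then $2^{8j+4}=\Omega(n/k)$. Together with $j\ge1$, this gives $j=\Omega(\log(2n/k))$. In either case, Lemmas 13 and 14 give error

$$\Omega(m^2b)=\Omega(mn)=\Omega\big(\min\{n^2,(n^2/k)\log(2n/k)\}\big).\qquad∎$$

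### A.5 Proof of Theorem 1, Part 2

Let $p_0=c/2$, where $c\le1$ is the constant of Theorem 3.

**Case $p\le p_0$.** Draw a Poisson number of uniform nodes, with replacement and with mean $\lambda n\le2pn$. This marks each node independently with probability $p$. So $p$-RNI is an adaptive scheme of budget $2pn$, and Theorem 3 gives error $\Omega(\Phi)$.

**Case $p>p_0$.** Here $\Phi=O(nq^4)$. Use the cycle pair with $a=\lceil C_1q^{-4}\rceil$, so that $m=7a+12$ and $D\ge1$. Call a cycle *touched* if it contains a marked node. Making the nodes of touched cycles singletons, and putting all other nodes in one cell, gives an equitable partition. Given the numbers of touched triangles and touched four-cycles, its parameters have the same distribution for both cores.

These two numbers are independent binomials with success probabilities $\theta\in\{1-q^3,1-q^4\}$. In both cases $\theta(1-\theta)\ge p_0q^4$. By unimodality, adding at most four trials to $\mathrm{Bin}(a,\theta)$ changes it in total variation by at most four times its largest point mass. That mass is $O((a\theta(1-\theta))^{-1/2})$.

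For a large constant $C_1$, the parameter distributions of the two cores are thus within total variation $1/40$. Each block can then be sampled from their common part with probability $39/40$, without reading its bit. So $p$-RNI is hidden. Finally, $b=\Theta(nq^4)$, and $b\ge b_0$ when $nq^4\ge C$. Lemma 13 gives error $\Omega(nq^4)$. ∎

### A.6 Proofs of the Corollaries

*Proof of Corollary 2.* For $p\ge1/2$, Section A.2 and Markov's inequality give $\Pr(\hat G\not\cong G)=O(nq^4)$. For $p<1/2$ this bound is trivial. Apply Lemma 5 to $f(\hat G)$ with $\eta$ small enough. The negative statement is the Boolean part of Lemma 13, which applies in both cases of Section A.5. ∎

*Proof of Corollary 4.* For $i\le k$, the number of $i$-tuples of distinct nodes whose individualization gives a specified depth-two view is definable in $\mathsf C^{k+2}$. So, conditioned on having at most $k$ marks, $h^2$ has the same distribution on $G$ and $H$. For $p=k/(2n)$, this event has probability at least $1/2$. Couple the conditioned views to be equal. Lemma 8 then gives a common $\hat G$ at expected distance $O((n/p)\log(2/p))$ from each graph, and the triangle inequality finishes the proof. ∎
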